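\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hp}{\hat{\pi}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\re}{\operatorname{Re}}

\title{Reflective Policy Optimization at the Harmonic Mean:\\ A Convergent Lower Bound with an Exact Threshold and Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reflective Policy Optimization (RPO) rests on a policy improvement lower bound whose surrogate multiplies $k$ probability ratios. For discount factors above $1/2$, the penalty of that bound grows exponentially in $k$. This paper proves a $k$-ratio lower bound whose penalty decreases exponentially in $k$ for every pair of policies. The surrogate subtracts a number $\lambda$ from the earlier ratios and multiplies the discount of the visitation distributions by $\lambda$. We show that it converges in all environments and for all discount factors exactly when $\lambda$ is at most the harmonic mean of the ratios. For ratios in $[1-b,1+b]$, the unique best choice is $\lambda=1-b^2$, and the exact worst-case rate is $\gamma b/\sqrt{1-\gamma^2+\gamma^2b^2}$. We also bound the error of arbitrary surrogates of degree $k$ from below. On a fixed $\chi^2$ trust region, the exponent of our bound is optimal among all of them as $\gamma\to1$, including its leading constant.
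\end{abstract}

\section{Introduction}

On-policy methods such as TRPO \citep{trpo} and PPO \citep{ppo} judge a new policy with data from the current one. Their guarantee has a common form: the improvement is at least a surrogate objective minus a penalty \citep{kl02,cpo}. Each term of the usual surrogate contains one probability ratio. Taylor expansion policy optimization (TayPO) \citep{taypo} and Reflective Policy Optimization (RPO) \citep{rpo} allow $k$ ratios, so that later state-action pairs inform the update of earlier ones.

Does a larger $k$ give a better guarantee? Write $H=1/(1-\gamma)$ for the effective horizon and $\epsilon$ for the $\ell_1$ distance between the policies. TayPO multiplies factors $r-1$, where $r$ is a ratio, and its penalty decreases with $k$ only if $\gamma H\epsilon<1$. At $\gamma=0.99$ this permits a policy change of about one percent. The main theorem of RPO deletes the ``1'' from these factors. Its penalty is then at least proportional to $(\gamma H)^k\epsilon$, which for $\gamma>1/2$ grows with $k$ however small the update is.

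We replace the ``1'' by a number $\lambda$ and shorten the gaps between the sampled pairs accordingly. The right value of $\lambda$ is the harmonic mean of the ratios. At this value, the two parts of $1=\lambda/r+(r-\lambda)/r$ are orthogonal under the new policy. The discarded terms can therefore be bounded by a binomial tail, although they have both signs. The resulting lower bound converges to the true improvement for every pair of policies. For $k\ge2$ its penalty is at most $(\gamma H)^{1-k}$ times that of RPO.

We then show how little room is left. A larger $\lambda$ can make the surrogate diverge, and any other $\lambda$ has a worse worst-case rate. We also compare with all polynomials of degree $k$ in the new policy. When the ratios lie in $[1-b,1+b]$ with $b\le1/2$ and $Hb^2\ge1$, the number of ratios needed for relative error $\varepsilon$ is $\Theta(Hb^2\log(1/\varepsilon))$.

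\section{Preliminaries}

\subsection{Markov Decision Process}

We work with a finite Markov Decision Process (MDP) with initial distribution $\rho_0$, discount $\gamma\in(0,1)$ and rewards $|R(s,a)|\le\Rm$. Put $H=1/(1-\gamma)$ and $B=H\Rm$. A policy $\pi$ has value functions $V^\pi$ and $Q^\pi$, both bounded by $B$, state transition matrix $P_\pi$, and performance $\eta(\pi)=\rho_0V^\pi$. Expectation over its trajectories is written $\E_\pi$.

The current policy $\hp$ gives every action positive probability. Let $A=Q^{\hp}-V^{\hp}$ and $r(s,a)=\pi(a|s)/\hp(a|s)$. We write $r_t,A_t,R_t$ for the values at $(s_t,a_t)$. With $\bar A(s)=\sum_a\pi(a|s)A(s,a)$, the identity of \citet{kl02} reads
\begin{equation}\label{pdl}
V^\pi-V^{\hp}=(I-\gamma P_\pi)^{-1}\bar A,\qquad
\eta(\pi)-\eta(\hp)=\sum_{t\ge0}\gamma^t\,\E_\pi\bar A(s_t).
\end{equation}
We measure an update by its $\ell_1$ distance and its $\chi^2$ divergence,
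\[
\epsilon=\max_s\sum_a|\pi(a|s)-\hp(a|s)|,\qquad
\delta=\max_s\sum_a\frac{(\pi(a|s)-\hp(a|s))^2}{\pi(a|s)}\in[0,\infty].
\]
Since $1+\delta=\max_s\E_{a\sim\hp}[1/r(s,a)]$, the number $1/(1+\delta)$ is the smallest harmonic mean of the ratios at any state. We use $1/\infty=0$ and $0^0=1$. For $\lambda\in[0,1]$ and $b\in(0,1)$, define the trust regions
\[
\Pi_\lambda=\{\pi:\lambda\le 1/(1+\delta)\},\qquad
\Gamma_b=\{\pi:|r(s,a)-1|\le b\text{ for all }s,a\}.
\]
The set $\Pi_0$ contains every policy, and $\Gamma_b$ is the region targeted by ratio clipping. On $\Gamma_b$ we have $r(2-r)\ge1-b^2$, so $1/r\le(2-r)/(1-b^2)$. Averaging gives $\Gamma_b\subseteq\Pi_{1-b^2}$.

\section{The Shifted Surrogate Function}

Let $\bar\rho_\lambda$ be the normalized state-action visitation distribution of $\hp$ with discount $\gamma\lambda$. Let $\bar\rho_\lambda(\cdot|s,a)$ be the same distribution started from the successor of $(s,a)$. Draw $(s^0,a^0)\sim\bar\rho_\lambda$, and then $(s^j,a^j)\sim\bar\rho_\lambda(\cdot|s^{j-1},a^{j-1})$ for $j\ge1$. Define
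\[
L_i^\lambda=\E\Big[\prod_{j=0}^{i-1}\big(r(s^j,a^j)-\lambda\big)\cdot r(s^i,a^i)A(s^i,a^i)\Big],\qquad
\alpha_i^\lambda=\frac{\gamma^i}{(1-\gamma\lambda)^{i+1}}.
\]
For $k\ge1$, the \emph{shifted surrogate function} and its error are
\[
\mathcal L_k^\lambda(\pi)=\sum_{i=0}^{k-1}\alpha_i^\lambda L_i^\lambda,\qquad
G_k^\lambda=\eta(\pi)-\eta(\hp)-\mathcal L_k^\lambda(\pi).
\]
The surrogate is a polynomial of degree at most $k$ in $\pi$. It uses only trajectories and advantages of $\hp$.

\begin{lemma}\label{lem:rep}
Let $w_{t,k}=\sum_{J\subseteq\{0,\dots,t-1\},\,|J|<k}\lambda^{t-|J|}\prod_{u\in J}(r_u-\lambda)$ and $M=\gamma(I-\gamma\lambda P_{\hp})^{-1}(P_\pi-\lambda P_{\hp})$. For every $\pi$ and $\lambda\in[0,1]$,
\[
\mathcal L_k^\lambda(\pi)=\sum_{t\ge0}\gamma^t\,\E_{\hp}[w_{t,k}\,r_tA_t],\qquad
G_k^\lambda=\rho_0M^k(V^\pi-V^{\hp}).
\]
\end{lemma}

See Appendix~\ref{app:rep} for the proof. The weights cost $O(k)$ operations per time step, because $w_{t+1,k}=\lambda w_{t,k}+(r_t-\lambda)w_{t,k-1}$.

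We can now state the two bounds of \citet{rpo}. At $\lambda=1$, $\mathcal L_k^1$ is their generalized surrogate, which is also that of TayPO. Their Corollary~3.3 gives
\begin{equation}\label{taylor}
|G_k^1|\le B\gamma^k(H\epsilon)^{k+1}.
\end{equation}
Let $\hat L_i$ be $L_i^1$ with each factor $r-1$ replaced by $r$. Their main result, Theorem~4.1, is
\begin{equation}\label{rpo}
\eta(\pi)-\eta(\hp)\ge\sum_{i=0}^{k-1}\alpha_i^1\hat L_i-\hat C_k,\qquad
\hat C_k=\gamma B\epsilon\sum_{i=1}^{k-1}\alpha_i^1+\gamma^kH^{k+1}B\epsilon^2 .
\end{equation}

The growth of $\hat C_k$ cannot be removed without changing the surrogate. Take one state and two actions with rewards $\pm\Rm$. Let $\hp$ be uniform, and let $\pi$ choose the better action with probability $(1+\epsilon)/2$. Then every $\hat L_i$ equals $\Rm\epsilon$, while the improvement is $\alpha_0^1\Rm\epsilon$. Any valid penalty in \eqref{rpo} is thus at least $\Rm\epsilon\sum_{i=1}^{k-1}\gamma^iH^{i+1}$.\footnote{For $k\ge2$, $\gamma<1/2$ and small $\epsilon$, this exceeds $\hat C_k$ as printed. None of our proofs uses \eqref{rpo}.}

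\section{Reflective Policy Optimization at the Harmonic Mean}

The penalty is governed by two numbers, both at most $\gamma$:
\[
\theta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad
\kappa=\gamma\sqrt{\frac{1-\lambda}{1-\gamma^2\lambda}} .
\]

\begin{theorem}\label{thm:main}
Let $k\ge1$, $\lambda\in[0,1]$ and $\pi\in\Pi_\lambda$, and put $x=H\delta$. Then
\[
\eta(\pi)-\eta(\hp)\ \ge\ \sum_{i=0}^{k-1}\alpha_i^\lambda L_i^\lambda-C_k^\lambda(\pi),
\]
and in fact $|G_k^\lambda|\le C_k^\lambda(\pi)$, where
\[
C_k^\lambda(\pi)=B\min\Big\{H\epsilon\,\theta^{k/2},\ \ \big(x+\sqrt{x+x^2}\,\big)\theta^{k/2},\ \ 2\sqrt{k+1}\,H\epsilon\,\kappa^k\Big\}.
\]
\end{theorem}

See Appendix~\ref{app:main} for the proof.

Every pair of policies is covered by the choice $\lambda=1/(1+\delta)$. For $k\ge2$ we have $\hat C_k\ge\gamma^kH^kB\epsilon$ and $C_k^\lambda\le\gamma^{k/2}HB\epsilon$, so
\[
C_k^\lambda(\pi)\le(\gamma H)^{1-k}\,\hat C_k .
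\]
If $\delta<\infty$, the same choice gives $\theta=\gamma x/(1+x)$, and hence
\[
C_k^\lambda(\pi)\le 2B(1+x)\Big(\frac{x}{1+x}\Big)^{(k+1)/2}.
\]
For updates with $\delta$ of order $\epsilon^2$, each extra ratio multiplies this bound by $O(\sqrt H\epsilon)$, against $\gamma H\epsilon$ in \eqref{taylor}. The factor also stays below one for large updates. Table~\ref{tab} gives an example.

\begin{table}[ht]
\centering
\caption{Penalties divided by $B$ on $\Gamma_b$, for $\gamma=0.99$ and $b=0.05$, to two significant digits.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k=5$\\
\midrule
RPO, Eqn.~\eqref{rpo} & $25$ & $2.9\cdot10^3$ & $2.9\cdot10^5$ & $2.9\cdot10^9$\\
Taylor remainder, Eqn.~\eqref{taylor} & $25$ & $1.2\cdot10^2$ & $6.1\cdot10^2$ & $1.5\cdot10^4$\\
Theorem~\ref{thm:main}, $\lambda=1-b^2$ & $0.36$ & $0.16$ & $0.072$ & $0.014$\\
\bottomrule
\end{tabular}
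\end{table}

\begin{corollary}\label{cor}
Let $0<\lambda<1$, and let $\pi^+$ maximize $\mathcal L_k^\lambda-C_k^\lambda$ over $\Pi_\lambda$. Then
\[
\eta(\pi^+)\ge\max_{\pi\in\Pi_\lambda}\big[\eta(\pi)-2C_k^\lambda(\pi)\big]\ge\eta(\hp).
\]
Every $\pi\in\Pi_\lambda$ with $\eta(\pi)>\eta(\hp)$ has a positive lower bound for all large $k$.
\end{corollary}

The proof is also in Appendix~\ref{app:main}. Repeated updates therefore improve monotonically, and for large $k$ one update is nearly the best in its trust region. By contrast, \citet[Theorem~4.2]{rpo} state that near $\hp$ the set of policies certified by \eqref{rpo} shrinks from $k=1$ to $k=2$.

\subsection{The Exact Threshold and Rate}

The condition on $\lambda$ does not involve $\gamma$. No weaker condition of this kind suffices, for any pair of action distributions.

\begin{theorem}\label{thm:threshold}
Let $p>0$ and $q$ be distributions on a finite action set, let $\delta=\sum_a(q_a-p_a)^2/q_a$, and let $\lambda\in[0,1]$. Suppose that $\hp(\cdot|s)=p$ and $\pi(\cdot|s)=q$ at every state. Then $G_k^\lambda\to0$ for all finite MDPs and all $\gamma\in(0,1)$ if and only if $\lambda\le1/(1+\delta)$. For any larger $\lambda$ and every $\gamma$ close enough to one, some MDP has $\liminf_kG_k^\lambda=-\infty$.
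\end{theorem}

The harmonic mean is also the best shift at each fixed discount factor.

\begin{theorem}\label{thm:rate}
Fix $\gamma,b\in(0,1)$. Let $\operatorname{rate}(\lambda)$ be the supremum of $\limsup_k|G_k^\lambda|^{1/k}$ over finite MDPs, policies $\hp$ and $\pi\in\Gamma_b$. Then
\[
\operatorname{rate}(1-b^2)=\frac{\gamma b}{\sqrt{1-\gamma^2+\gamma^2b^2}},
\]
and $\operatorname{rate}(\lambda)$ is strictly larger for every other $\lambda\in[0,1]$. The same holds with $\Pi_{1-b^2}$ in place of $\Gamma_b$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:exact}. \citet{rpo} delete the ``1'' because $r-1$ can be negative. On $\Gamma_b$ one could make all factors nonnegative by taking $\lambda\le1-b$. Theorem~\ref{thm:rate} shows that this is strictly slower in the worst case than allowing both signs.

\paragraph{Discussion of multi-step RL.}
The shift itself has precedents. It is a form of Euler summation \citep{hardy}, and $M$ is the state-value form of the error operator of $Q^\pi(\lambda)$ \citep{qlambda}. \citet{taypo} linked that operator at $\lambda=1$ to their expansion. \citet[Lemma~1]{qlambda} prove the rate $\gamma(1-\lambda+\lambda\epsilon)/(1-\gamma\lambda)$. It is below one only if $\lambda\epsilon<(1-\gamma)/\gamma$, and its minimum over $\lambda$ is $\min\{\gamma,\gamma H\epsilon\}$. The rate in Theorem~\ref{thm:rate} is strictly smaller than this minimum at $\epsilon=b$. The condition $r\ge\lambda$ describes the mixture updates of \citet{kl02}, and Retrace \citep{retrace} enforces a similar pointwise condition by truncating traces. Theorem~\ref{thm:main} needs it only in harmonic mean.

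\paragraph{Discussion of recent bounds.}
\citet{trm} and \citet{dppo} sharpen the one-ratio bound for finite horizons. \citet{tomczak} temper products of ratios with exponents, and \citet{liu} control a higher-order expansion for multi-agent systems through visit counts. The closest recent $k$-ratio bound is that of \citet[Theorem~1]{nfpo}. For horizon $T$ and a terminal reward $R$, they use $k$ consecutive ratios and obtain the penalty $\frac12\Rm(T-k)(T-k+1)\epsilon^2$. In that setting, Lemma~\ref{lem:key} shows that on $\Gamma_b$ the degree-$k$ surrogate $\E_{\hp}[w_{T,k+1}R]$ is within $\Rm\,\mathbb P(\mathrm{Bin}(T,b^2)>k)^{1/2}$ of $\E_\pi R$. This is exponentially small in $k$ once $k\ge2Tb^2$. Their penalty at $\epsilon=b$ falls below $\Rm$ only when $k\ge T-\sqrt2/b$.

\section{Comparison with All Surrogates of Degree $k$}

A surrogate whose terms are products of at most $k$ ratios is a polynomial of degree at most $k$ in the entries of $\pi$. For a trust region $\mathcal T$ around $\hp$, the best possible error is therefore
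\[
\mathcal E_k(\mathcal T)=\sup_{\text{MDP},\,\hp}\ \inf_{\deg S\le k}\ \sup_{\pi\in\mathcal T}\big|\eta(\pi)-\eta(\hp)-S(\pi)\big| .
\]
Here $\gamma$ and $\Rm$ are fixed, and the coefficients of $S$ may depend on the MDP in any way. Write $\varphi(x)=x/(1+x)$.

\begin{theorem}\label{thm:minimax}
Let $k\ge1$ and $0\le\lambda<1$.
\begin{enumerate}
\item[(a)] $\mathcal E_k(\{\pi\ge\lambda\hp\})=B\theta^{k+1}/\gamma$.
\item[(b)] $B\theta^{k+1}/\gamma\le\mathcal E_k(\Pi_\lambda)\le B(\theta^{k+1}/\gamma)^{1/2}$.
\item[(c)] If $\gamma\ge1/2$ and $0<b\le1/2$, then
\[
\tfrac12B\,\varphi(10^{-5}Hb^2)^{(k+1)/2}\le\mathcal E_k(\Gamma_b)\le\mathcal E_k(\Pi_{1-b^2})\le\sqrt2\,B\,\varphi(Hb^2)^{(k+1)/2}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:minimax} for the proof. The upper bounds apply the weights of Lemma~\ref{lem:rep} to rewards in place of advantages. Part (c) gives the count $\Theta(Hb^2\log(1/\varepsilon))$ for error $\varepsilon B$, when $Hb^2\ge1$ and $\varepsilon\le1/4$.

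By part (b), no family of surrogates has a uniform rate below $\theta$ on $\Pi_\lambda$, while Theorem~\ref{thm:main} attains $\kappa$. Put $u=(1-\gamma)/(\gamma(1-\lambda))$. Then $1/\theta=1+u$ and $1/\kappa^2\ge1+2u$, so
\[
\frac{\log(1/\kappa)}{\log(1/\theta)}\ge\frac{\log(1+2u)}{2\log(1+u)}\ge1-u .
\]
For fixed $\lambda$ and $\gamma\to1$, the exponent of Theorem~\ref{thm:main} is thus optimal, including its leading constant.

An $\ell_1$ or KL trust region can contain policies that almost remove an action, which forces $\lambda$ close to zero. For these regions we keep $\lambda=1$ and stop the expansion at a finite time.

\begin{theorem}\label{thm:other}
For all $k\ge1$ and $d>0$,
\begin{align*}
\mathcal E_k(\{\epsilon\le d\})&\le4B\,\varphi(2eHd)^{k+1},\\
\mathcal E_k\big(\{\textstyle\max_s\mathrm{KL}(\hp(\cdot|s)\,\|\,\pi(\cdot|s))\le d\}\big)&\le4B\,\varphi(25Hd)^{(k+1)/2}.
\end{align*}
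\end{theorem}

See Appendix~\ref{app:other} for the proof. For $\gamma\ge1/2$ and $d\le1/3$, both bounds are optimal up to absolute constants in front and inside $\varphi$. Indeed, the first region contains $\{\pi\ge(1-d/2)\hp\}$, for which $\theta=\varphi(\gamma Hd/2)$. The second contains $\Gamma_b$ with $b^2=d/(1+d)$, because $\mathrm{KL}\le\delta$.

\section{Conclusive Remarks}

Subtracting the harmonic mean from the earlier ratios, with the matching change of discount, turns the generalized lower bound of RPO into one that converges to the true improvement. The admissible shifts, the best shift and its worst-case rate are determined exactly. All results concern exact expectations and advantages. We have not studied sampling error or run experiments, and the constants in Theorems~\ref{thm:minimax}(c) and~\ref{thm:other} are not optimized. The best choice of $k$ for a finite batch remains open.

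\appendix
\section{Proof}

Let $W_t=\prod_{u<t}r_u$. This is the density of $(s_0,a_0,\dots,s_t)$ under $\pi$ with respect to $\hp$. Expanding $r_u=\lambda+(r_u-\lambda)$ gives
\begin{equation}\label{tail}
W_t-w_{t,k}=\sum_{J\subseteq\{0,\dots,t-1\},\,|J|\ge k}\lambda^{t-|J|}\prod_{u\in J}(r_u-\lambda).
\end{equation}
For $\lambda<1$, let $\Phi_k(t)=\mathbb P(\mathrm{Bin}(t,1-\lambda)\ge k)$. This equals $\mathbb P(\tau\le t)$, where $\tau$ is the number of trials needed for $k$ successes. Since $\tau$ is a sum of $k$ independent geometric variables, for $0<\beta<1$ we have
\begin{equation}\label{gf}
\sum_{t\ge0}\beta^t\Phi_k(t)=\frac{\E\beta^\tau}{1-\beta}=\frac{\theta_\beta^k}{1-\beta},\qquad
\theta_\beta=\frac{\beta(1-\lambda)}{1-\beta\lambda}.
\end{equation}
Note that $\theta_\gamma=\theta$ and $\theta_{\gamma^2}=\kappa^2$. We will also use $(1-u)^{1/u}\ge1/4$ for $0<u\le1/2$.

\subsection{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

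The pairs $(s^j,a^j)$, $0\le j\le i$, can be read off one trajectory of $\hp$ at times $t_0<\dots<t_i$. The gaps $t_0$ and $t_j-t_{j-1}-1$ are independent, and each equals $n$ with probability $(1-\gamma\lambda)(\gamma\lambda)^n$. A given tuple of times thus has probability $(1-\gamma\lambda)^{i+1}(\gamma\lambda)^{t_i-i}$. Multiplying by $\alpha_i^\lambda$ leaves $\gamma^{t_i}\lambda^{t_i-i}$. Summing over $t=t_i$, $J=\{t_0,\dots,t_{i-1}\}$ and $i<k$ proves the first identity. The sums converge absolutely, because the ratios are bounded and there are only polynomially many $J$ for each $t$.

Let $U=(I-\gamma\lambda P_{\hp})^{-1}$. In matrix form,
\[
\alpha_i^\lambda L_i^\lambda=\rho_0U\big[\gamma(P_\pi-\lambda P_{\hp})U\big]^i\bar A=\rho_0M^iU\bar A .
\]
Since $U(I-\gamma P_\pi)=I-M$, Eqn.~\eqref{pdl} gives $U\bar A=(I-M)(V^\pi-V^{\hp})$. The sum over $i<k$ telescopes to $\rho_0(I-M^k)(V^\pi-V^{\hp})$. \qed

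\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

The harmonic mean enters through the following lemma. Its induction is the usual way of extending a two-point inequality to a product \citep{od}.

\begin{lemma}\label{lem:key}
Let $\lambda<1$ and $\pi\in\Pi_\lambda$. There is a function $Z_t$ of the first $t$ state-action pairs such that
\[
W_t-w_{t,k}=W_tZ_t,\qquad \E_\pi Z_t^2\le\Phi_k(t).
\]
In particular, $\E_{\hp}|W_t-w_{t,k}|\le\Phi_k(t)^{1/2}$.
\end{lemma}

\begin{proof}
If $\lambda=0$, take $Z_t=\mathbf 1\{t\ge k\}$. Otherwise $\delta<\infty$, so all ratios are positive. Put $v_u=1-\lambda/r_u$. Conditionally on the history up to $s_u$, we have $\E_\pi[1/r_u]=1$ and $\E_\pi[1/r_u^2]\le1+\delta\le1/\lambda$. Let $f_0,f_1$ be real numbers determined by that history. Since $(1-v_u)f_0+v_uf_1=f_1+\lambda(f_0-f_1)/r_u$, its conditional second moment satisfies
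\begin{equation}\label{two}
\E_\pi\big[((1-v_u)f_0+v_uf_1)^2\big]\le f_1^2+2\lambda f_1(f_0-f_1)+\lambda(f_0-f_1)^2=\lambda f_0^2+(1-\lambda)f_1^2 .
\end{equation}

Let $\sigma_0,\sigma_1,\dots$ be independent Bernoulli variables with mean $1-\lambda$. We claim that every real multilinear polynomial $F$ in $t$ variables satisfies
\[
\E_\pi F(v_0,\dots,v_{t-1})^2\le\E F(\sigma_0,\dots,\sigma_{t-1})^2 .
\]
This is trivial for $t=0$. For $t\ge1$, apply \eqref{two} at $u=t-1$ with $f_j=F(v_0,\dots,v_{t-2},j)$. Then apply the induction hypothesis to $f_0$ and to $f_1$.

Take $F(v)=\sum_{|J|\ge k}\prod_{u\in J}v_u\prod_{u\notin J}(1-v_u)$ and $Z_t=F(v_0,\dots,v_{t-1})$. By \eqref{tail}, $W_tZ_t=W_t-w_{t,k}$. On $\{0,1\}^t$, $F$ is the indicator of having at least $k$ ones, so $\E F(\sigma)^2=\Phi_k(t)$. Finally, $\E_{\hp}|W_tZ_t|=\E_\pi|Z_t|\le\Phi_k(t)^{1/2}$.
\end{proof}

The next lemma adapts the total variance argument \citep{azar} to a value function of $\hp$ along trajectories of $\pi$.

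\begin{lemma}\label{lem:var}
Let $\bar\Sigma=\sum_t\gamma^t\E_\pi\bar A(s_t)^2$. If $x=H\delta<\infty$, then $(H\bar\Sigma)^{1/2}\le B(x+\sqrt{x+x^2})$.
\end{lemma}

\begin{proof}
Write $V=V^{\hp}$, $Q=Q^{\hp}$ and $\Sigma=\sum_t\gamma^t\E_\pi A_t^2$. Since $\bar A(s)=\sum_a(\pi-\hp)(a|s)A(s,a)$, Cauchy--Schwarz gives $\bar\Sigma\le\delta\Sigma$. Applying Jensen's inequality to $Q(s,a)=(1-\gamma)HR(s,a)+\gamma\E[V(s')|s,a]$ gives
\[
Q(s,a)^2\le(1-\gamma)B^2+\gamma\E[V(s')^2|s,a].
\]
By telescoping, $\sum_t\gamma^t\E_\pi[Q(s_t,a_t)^2-V(s_t)^2]\le B^2$. Now $A^2=Q^2-V^2-2VA$, so
\[
\Sigma\le B^2-2\sum_t\gamma^t\E_\pi[V(s_t)\bar A(s_t)]\le B^2+2B\sqrt{H\bar\Sigma}\le B^2+2B\sqrt{x\Sigma}.
\]
Hence $\sqrt\Sigma\le B(\sqrt x+\sqrt{1+x})$. The claim follows from $H\bar\Sigma\le x\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\lambda=1$, then $\pi=\hp$ and all terms vanish. Let $\lambda<1$. By \eqref{pdl} and Lemmas~\ref{lem:rep} and~\ref{lem:key},
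\begin{equation}\label{err}
G_k^\lambda=\sum_t\gamma^t\E_{\hp}[(W_t-w_{t,k})\bar A(s_t)]=\sum_t\gamma^t\E_\pi[Z_t\bar A(s_t)].
\end{equation}
Cauchy--Schwarz and \eqref{gf} give $|G_k^\lambda|\le\theta^{k/2}(H\bar\Sigma)^{1/2}$. We have $|\bar A(s)|=|\sum_a(\pi-\hp)(a|s)Q^{\hp}(s,a)|\le\epsilon B$, which yields the first entry of the minimum. Lemma~\ref{lem:var} yields the second, which is trivial if $x=\infty$.

For the third entry, \eqref{err} gives $|G_k^\lambda|\le\epsilon B\sum_t\gamma^t\Phi_k(t)^{1/2}$. Put $c=1/(k+1)$, and define $\beta\in(\gamma^2,1)$ by $\beta^{-1}-1=(1-c)(\gamma^{-2}-1)$. Then
\[
1-\frac{\gamma^2}{\beta}=c(1-\gamma^2),\qquad
1-\beta\ge(1-c)(1-\gamma^2),\qquad
\frac1{\theta_\beta}=1+\frac{\beta^{-1}-1}{1-\lambda}\ge\frac{1-c}{\kappa^2}.
\]
By Cauchy--Schwarz and \eqref{gf},
\[
\Big(\sum_t\gamma^t\Phi_k(t)^{1/2}\Big)^2\le\frac1{1-\gamma^2/\beta}\cdot\frac{\theta_\beta^k}{1-\beta}
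\le\frac{\kappa^{2k}}{c(1-c)^{k+1}(1-\gamma^2)^2}\le4(k+1)H^2\kappa^{2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The set $\Pi_\lambda$ is compact and consists of positive policies, and the objective is continuous on it. So $\pi^+$ exists. For each $\pi\in\Pi_\lambda$, the two-sided bound gives
\[
\eta(\pi^+)-\eta(\hp)\ge(\mathcal L_k^\lambda-C_k^\lambda)(\pi^+)\ge(\mathcal L_k^\lambda-C_k^\lambda)(\pi)\ge\eta(\pi)-\eta(\hp)-2C_k^\lambda(\pi).
\]
It remains to note that $C_k^\lambda(\hp)=0$ and that $C_k^\lambda(\pi)\to0$ as $k\to\infty$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:rate}}\label{app:exact}

\begin{lemma}\label{lem:ring}
Let $p>0$ and $q$ be action distributions, and let $\omega_a$ be roots of unity. Suppose that $\hat m=\sum_ap_a\omega_a$ and $m=\sum_aq_a\omega_a$ are distinct. Then there are a finite MDP and a constant $c_0>0$ such that, for $\hp\equiv p$, $\pi\equiv q$ and all $k$,
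\[
G_k^\lambda=-c_0\re\zeta^k,\qquad\zeta=\frac{\gamma(m-\lambda\hat m)}{1-\gamma\lambda\hat m}.
\]
Hence $\limsup_k|G_k^\lambda|^{1/k}=|\zeta|$, and $\liminf_kG_k^\lambda=-\infty$ if $|\zeta|>1$.
\end{lemma}

\begin{proof}
The states form the finite group generated by the $\omega_a$. The initial state is $1$, and action $a$ moves $s$ to $\omega_as$. The function $f(s)=s$ satisfies $P_{\hp}f=\hat mf$ and $P_\pi f=mf$, so $Mf=\zeta f$. Let $c=(1-\gamma m)^{-1}-(1-\gamma\hat m)^{-1}\ne0$, and take the reward $-\Rm\re(\bar cs/|c|)$ at state $s$. Then $V^\pi-V^{\hp}=-\Rm|c|\re f$. Since $M$ is real, Lemma~\ref{lem:rep} gives the formula with $c_0=\Rm|c|$. The last assertions hold because the powers of a unit complex number return arbitrarily close to $1$ infinitely often.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Sufficiency follows from Theorem~\ref{thm:main}. Suppose that $\lambda>1/(1+\delta)$, so that $\lambda>0$ and $\delta>0$. Choose a real function $g$ of the action with
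\[
\E_pg=0,\qquad\E_qg=1,\qquad\E_qg^2=1+1/\delta .
\]
If $\delta<\infty$, take $g_a=1+(1-p_a/q_a)/\delta$. If $\delta=\infty$, take $g=1$ on the support of $q$, and choose the other values so that $\E_pg=0$.

Let $\omega_a=e^{\mathrm itg_a}$. As $t\to0$, we have $\hat m=1+O(t^2)$ and $m=1+\mathrm it-\frac12(1+1/\delta)t^2+O(t^3)$. Therefore
\[
|m-\lambda\hat m|^2-|1-\lambda\hat m|^2=|m|^2-1+2\lambda\re\big[(1-m)\overline{\hat m}\big]
=\Big(\lambda-\frac{1-\lambda}{\delta}\Big)t^2+O(t^3).
\]
The coefficient of $t^2$ is positive. So for small $t>0$ we have $|m-\lambda\hat m|>|1-\lambda\hat m|$ and $m\ne\hat m$. Both properties persist when the $\omega_a$ are replaced by sufficiently close roots of unity. Then $|\zeta|>1$ for all $\gamma$ close enough to one, and Lemma~\ref{lem:ring} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
At $\lambda=1-b^2$ the stated number is $\kappa$. Theorem~\ref{thm:main} gives the upper bound on $\Pi_{1-b^2}\supseteq\Gamma_b$.

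For the lower bound, take two actions with $p_\pm=1/2$, $q_\pm=(1\pm b)/2$ and $\omega_\pm=e^{\pm\mathrm it}$. Then $\pi\in\Gamma_b$, $\hat m=\cos t$ and $m=\cos t+\mathrm ib\sin t$. Let $t\to\arccos\gamma$ through values for which $e^{\mathrm it}$ is a root of unity. Lemma~\ref{lem:ring} gives
\[
\operatorname{rate}(\lambda)^2\ge\gamma^2\,\frac{\gamma^2(1-\lambda)^2+b^2(1-\gamma^2)}{(1-\gamma^2\lambda)^2}.
\]
By Cauchy--Schwarz,
\[
(1-\gamma^2\lambda)^2=\big(\gamma^2(1-\lambda)+1-\gamma^2\big)^2\le\big(\gamma^2(1-\lambda)^2+b^2(1-\gamma^2)\big)\Big(\gamma^2+\frac{1-\gamma^2}{b^2}\Big),
\]
with equality only if $1-\lambda=b^2$. Thus $\operatorname{rate}(\lambda)^2\ge\gamma^2b^2/(1-\gamma^2+\gamma^2b^2)$, and the inequality is strict for $\lambda\ne1-b^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Put $K=k+1$. The constant $\eta(\hp)$ can be absorbed into $S$, so it suffices to approximate $\eta(\pi)$.

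\paragraph{Upper bounds.}
The polynomial $S(\pi)=\sum_t\gamma^t\E_{\hp}[w_{t+1,K}R_t]$ has degree at most $k$, and
\[
|\eta(\pi)-S(\pi)|\le\Rm\sum_t\gamma^t\,\E_{\hp}|W_{t+1}-w_{t+1,K}| .
\]
By \eqref{gf} and $\Phi_K(0)=0$, we have $\sum_t\gamma^t\Phi_K(t+1)=H\theta^K/\gamma$.

If $\pi\ge\lambda\hp$, all terms of \eqref{tail} are nonnegative, and each factor $r_u-\lambda$ has conditional mean $1-\lambda$ under $\hp$. The expectation above then equals $\Phi_K(t+1)$, which gives the upper bound in (a). If $\pi\in\Pi_\lambda$, the expectation is at most $\Phi_K(t+1)^{1/2}$ by Lemma~\ref{lem:key}, and Cauchy--Schwarz gives the upper bound in (b). At $\lambda=1-b^2$ we have $\theta=\varphi(\gamma Hb^2)$, which gives the upper bound in (c).

\paragraph{Lower bounds in (a) and (b).}
We use the classical fact that parity is orthogonal to polynomials of lower degree \citep{mp}. If $S$ has degree less than $K$ on $\{\pm1\}^K$, then averaging against $\prod_iy_i$ shows that, for every real $c$,
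\begin{equation}\label{parity}
\max_y\Big|c\prod_iy_i-S(y)\Big|\ge|c| .
\end{equation}

Take states $(i,\sigma)$ with $1\le i\le K+1$ and $\sigma=\pm1$, initial state $(1,1)$, and actions $0,\pm1$. For $i\le K$, action $0$ keeps the state, and action $a=\pm1$ leads to $(i+1,a\sigma)$. The states $(K+1,\sigma)$ are absorbing with reward $\sigma\Rm$. Action $a$ at $(K,\sigma)$ has reward $a\sigma\Rm$, and all other rewards vanish.

Let $\hp$ choose each of $\pm1$ with probability $\nu\in(0,1/2)$. For $y\in\{\pm1\}^K$, let $\pi_y(a|i,\sigma)=\lambda\hp(a|i,\sigma)+(1-\lambda)\mathbf 1\{a=y_i\}$ for $i\le K$, and let $\pi_y=\hp$ at the absorbing states. By symmetry, $V^{\pi_y}(i,\sigma)=\sigma V_i$. With $\lambda'=\lambda(1-2\nu)$, the Bellman equations are
\[
V_K=B(1-\lambda)y_K+\gamma\lambda'V_K,\qquad V_i=\gamma(1-\lambda)y_iV_{i+1}+\gamma\lambda'V_i\quad(i<K).
\]
Hence
\[
\eta(\pi_y)=\frac B\gamma\Big(\frac{\gamma(1-\lambda)}{1-\gamma\lambda'}\Big)^K\prod_iy_i .
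\]
The entries of $\pi_y$ are affine in $y$, so \eqref{parity} applies to any surrogate of degree at most $k$. Letting $\nu\to0$ proves (a). Part (b) follows because $\{\pi\ge\lambda\hp\}\subseteq\Pi_\lambda$.

\paragraph{Lower bound in (c).}
Put $X=Hb^2$. Consider a binary tree of depth $n=\ell m$ whose states record the actions $\pm1$ taken so far. The leaves are absorbing with reward $\Rm f$, where $|f|\le1$ will be chosen below. Other rewards vanish, and $\hp$ is uniform. Split the $n$ steps into $\ell$ blocks of length $m$. For $y\in\{\pm1\}^\ell$, let $\pi_y$ choose $a$ with probability $(1+by_ia)/2$ in block $i$, and let it be uniform at the leaves. Then $\pi_y\in\Gamma_b$ is affine in $y$, and $\eta(\pi_y)=B\gamma^n\E_{\pi_y}f$.

\emph{Case $X\le250$.} Take $\ell=K$ and $m=\lfloor\min\{H,b^{-2}\}\rfloor$. Let $f$ be the product of the signs of the block sums, with $\operatorname{sign}0=0$. Let $Y$ be a sum of $m$ independent uniform signs. The sign of the sum in block $i$ has mean $y_ig$, where
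\[
g=(1-b^2)^{m/2}\,\E\sinh(|Y|\operatorname{artanh}b)\ge(1-b^2)^{m/2}\,b\,\E|Y| .
\]
H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{m/3}$. Also $\gamma^m\ge1/4$, $(1-b^2)^m\ge1/4$ and $b^2m\ge\min\{X,1\}/2$. Therefore
\[
(\gamma^mg)^2\ge\frac{\min\{X,1\}}{384}\ge10^{-5}X\ge\varphi(10^{-5}X).
\]
Since $\eta(\pi_y)=B(\gamma^mg)^K\prod_iy_i$, the claim follows from \eqref{parity}.

\emph{Case $X>250$.} Take $\ell=40K$ and $m=\lceil2/b^2\rceil\le9/(4b^2)$. The polynomials of degree at most $k$ on $\{\pm1\}^\ell$ form a space of dimension $D$, where
\[
D+1\le\sum_{j\le K}\binom\ell j\le(40e)^K\le e^{5K}.
\]
By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}=e^{-5K}$ of the cube. The greedy Gilbert--Varshamov construction thus gives a set $\mathcal C$ of $D+1$ points at pairwise distance more than $10K$. By dimension counting, some nonzero $\psi:\mathcal C\to\mathbb R$ satisfies $\sum_y\psi(y)S(\pi_y)=0$ for every $S$ of degree at most $k$.

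At each leaf, let $\hat y\in\mathcal C$ maximize the probability of that leaf under $\pi_{\hat y}$, and put $f=\operatorname{sign}\psi(\hat y)$. Two policies indexed by $\mathcal C$ differ in at least $10Km$ steps. Each such step has Bhattacharyya coefficient $\sum_a\sqrt{\pi_y(a)\pi_{y'}(a)}=\sqrt{1-b^2}$. The product of these coefficients bounds the probability under $\pi_y$ that $y'$ is at least as likely as $y$. A union bound gives, for $y\in\mathcal C$,
\[
\mathbb P_{\pi_y}(\hat y\ne y)\le e^{5K}(1-b^2)^{5Km}\le e^{-5K}\le1/4 .
\]
It follows that
\[
\sum_{y\in\mathcal C}\psi(y)\big[\eta(\pi_y)-S(\pi_y)\big]\ge\tfrac12B\gamma^n\sum_{y\in\mathcal C}|\psi(y)|,
\]
so the error is at least $B\gamma^n/2$ at some $y$. Finally, $n\le90K/b^2$, and $e^u\le1+2u$ on $[0,1]$. Thus
\[
\gamma^n\ge4^{-n/H}\ge e^{-125K/X}\ge(1+500/X)^{-K/2}=\varphi(X/500)^{K/2}\ge\varphi(10^{-5}X)^{K/2}.
\]
This completes the proof. \qed

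\subsection{Proof of Theorem~\ref{thm:other}}\label{app:other}

Put $K=k+1$, $\lambda=1$ and $E_n=\E_{\hp}|W_n-w_{n,K}|$. Let $(c,p)=(ed,K)$ for the $\ell_1$ region, and $(c,p)=(25d,K/2)$ for the KL region. We first show that
\begin{equation}\label{short}
E_n\le2(cn/K)^p\qquad\text{for }1\le n\le K/c .
\end{equation}

For the $\ell_1$ region, group the sets in \eqref{tail} by their $K$ smallest elements:
\[
W_n-w_{n,K}=\sum_{u_1<\dots<u_K<n}\ \prod_{j=1}^K(r_{u_j}-1)\prod_{u_K<u<n}r_u .
\]
Successive conditioning gives $E_n\le\binom nKd^K\le(end/K)^K$.

For the KL region, fix a state, and put $\mu=(\pi+\hp)/2$ and $h=(\pi-\hp)/(\pi+\hp)$. Then $\E_\mu h=0$ and $\E_\mu h^2\le\sum_a(\sqrt\pi-\sqrt{\hp})^2\le\mathrm{KL}\le d$. For complex $z$ with $|z|=\varrho\ge2$,
\[
\E_{a\sim\hp}|1+z(r-1)|=\E_\mu|1+(2z-1)h|\le\big(1+|2z-1|^2d\big)^{1/2}\le e^{25\varrho^2d/8}.
\]
By successive conditioning and Cauchy's integral formula, the coefficient of $z^j$ in $\prod_{u<n}(1+z(r_u-1))$ has $L^1$ norm at most $\varrho^{-j}e^{25n\varrho^2d/8}$. The coefficients with $j\ge K$ add up to $W_n-w_{n,K}$, so $E_n\le2\varrho^{-K}e^{25n\varrho^2d/8}$. Choose $\varrho^2=4K/(25nd)\ge4$. Then $E_n\le2(25end/(4K))^{K/2}$, which proves \eqref{short}.

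Now take $S(\pi)=\sum_{1\le n\le K/c}\gamma^{n-1}\E_{\hp}[w_{n,K}R_{n-1}]$, a polynomial of degree at most $k$. By \eqref{short}, and by bounding the omitted rewards by $\Rm$,
\[
|\eta(\pi)-S(\pi)|\le2\Rm\sum_{n\ge1}\gamma^{n-1}\min\{1,cn/K\}^p .
\]
For $u,X>0$ we have $\min\{1,u\}\le\varphi(X)(1+u/X)\le\varphi(X)e^{u/X}$. With $u=cn/K$ and $X=2pHc/K$, this gives $\min\{1,cn/K\}^p\le\varphi(X)^pe^{n/(2H)}$. Moreover,
\[
\sum_{n\ge1}\gamma^{n-1}e^{n/(2H)}=\frac1{e^{-1/(2H)}-\gamma}\le2H .
\]
The error is therefore at most $4B\varphi(X)^p$, where $X=2eHd$ for the $\ell_1$ region and $X=25Hd$ for the KL region. \qed

\end{document}
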